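\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}

\title{Rigidity of Increment Losses for Degenerate Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control that conditions a diffusion on terminal information can be learned by regression on increments of the driving Brownian motion over a window of length $\varepsilon$. Ayd{\i}n and Ba\c{s}ar proved convergence as $\varepsilon\downarrow0$ for degenerate diffusions with measurable coefficients, and showed that no limit is needed for additive diffusions. We determine all diffusions for which no limit is needed: the state must be a function of Brownian motion on a normal homogeneous space, driven through Killing vector fields. No smoothness or rank condition is assumed. Every other diffusion has a binary condition, at some horizon, whose bias is at least of order $\varepsilon$. For smooth coefficients, projecting out the redundant noise can gain one order and no more. For Brownian bridges on a closed manifold, we compute the leading constant of the bias and bound it from below in terms of scalar curvature.
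\end{abstract}

\section{Introduction}

Guided generation, bridge simulation and rare-event sampling all require a control that steers a diffusion toward prescribed terminal information. This control is often learned by least squares from unconditioned trajectories \cite{AB,PBDDN}. The simplest regression target is an increment of the driving noise, since it involves no density, no derivative of the coefficients and no matrix inverse.

Let $B$ be a $d$-dimensional Brownian motion, and let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x_0\in\R^n,\qquad 0\le t\le T_0,
\end{equation}
where the rank of $\sigma$ is arbitrary. Given a horizon $T\le T_0$ and a condition $Y=G(X_T)$, conditioning adds a drift $\sigma u$, where $u$ is the minimum-entropy control. Ayd{\i}n and Ba\c{s}ar \cite[Corollary 1]{AB} proved that, when the conditional likelihood is square integrable, $u$ is the limit as $\varepsilon\downarrow0$ of the regression functions
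\begin{equation}\label{eq:window}
\E\left[\left.\frac{B_{t+\varepsilon}-B_t}{\varepsilon}\,\right|X_t,Y\right].
\end{equation}
They also proved that \eqref{eq:window} does not depend on $\varepsilon$ for additive diffusions, that is, when $\sigma$ is constant and $b$ depends only on time \cite[Theorem 11]{AB}. One may then take $\varepsilon=T-t$. This is a substantial gain, because the target in \eqref{eq:window} has second moment $d/\varepsilon$.

We ask how far the second result extends, and how fast the convergence in the first can be when it does not. The two questions have a common answer. If the bias is $o(\varepsilon)$ for all conditions and horizons, then it is zero, and this happens exactly when $X$ is obtained from Brownian motion on a normal homogeneous space. The class contains nonlinear diffusions on spheres, Grassmannians and compact groups. The main difficulty is necessity. Since $b$ and $\sigma$ are only measurable, there are no Lie brackets to compute, and the manifold has to be constructed from the martingales of $X$.

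\section{Related Work and Contributions}

\subsection{Related Work}

The closest work is \cite{AB}, which gives neither a rate in $\varepsilon$ nor a necessary condition for the absence of bias. We are not aware of later lower bounds or classifications. The description of a finite-entropy drift as a limit of conditional increments goes back to F\"ollmer \cite{Fo}. For smooth elliptic equations, unbiased targets can be built from the Jacobian of the flow \cite{PBDDN}, following the Bismut--Elworthy--Li formula \cite{EL}. Malliavin targets on manifolds appear in \cite{SL}. Our lower bounds concern \eqref{eq:window} and do not apply to those targets.

Independence of \eqref{eq:window} from $\varepsilon$ is a variant of Hammersley's harness property. Williams showed that continuous square-integrable harnesses are Brownian motions with drift; see \cite{MY}. In that theory a process is conditioned on its own future. Here $B$ is conditioned on a nonlinear functional of its path, and noncommutative examples appear.

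For Brownian motion on a Lie group of compact type, the Wiener chaos kernels of a function of the endpoint are constant on the time simplex \cite{Gr,Dr,GM}. This is the easy direction of our classification in the group case, and we do not claim it as new. Our main theorem is a converse. Its proof uses the Taylor map of Driver, Gross and Saloff-Coste \cite{DGS}, the evaluation of a chaos expansion along Cameron--Martin paths as in \cite{GM}, and the classical prolongation argument for transitive Lie algebras \cite{GS}. Orthonormal frames of Killing fields were classified in \cite{CS,DN}; see also \cite{AF}. The geometry of redundant noise is developed in \cite{ELL}.

\subsection{Contributions}

\begin{enumerate}
\item We classify the diffusions with Borel coefficients for which \eqref{eq:window} is unbiased, and prove a lower bound of order $\varepsilon$ for all others (Theorem~\ref{thm:main} and Corollary~\ref{cor:lower}).
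\item For smooth coefficients, we prove a lower bound of order $\varepsilon^2$ for the part of the bias that enters the controlled equation (Theorem~\ref{thm:proj}). An example on the sphere attains this order.
\item For Brownian bridges on a closed manifold, we find the exact leading term of the squared bias up to the terminal time. It has a sharp curvature lower bound that holds for every choice of the driving vector fields (Theorem~\ref{thm:curv}).
\end{enumerate}

\section{Notation}

We write $(\mathcal F_t)_{t\ge0}$ for the augmented filtration of $B$ and $\E_t$ for $\E[\,\cdot\mid\mathcal F_t]$. A \emph{function of} $X_t$ is a random variable that is almost surely equal to a Borel function of $X_t$. Processes defined by conditional expectations are taken in jointly measurable versions. Given a horizon $T$ and a window $\varepsilon$, we set $\ell=\min(\varepsilon,T-t)$.

The \emph{integrand} of $F\in L^2(\mathcal F_T)$ is the process $\xi$ in $F=\E F+\int_0^T\langle\xi_t,dB_t\rangle$. For a word $w=i_1\cdots i_k$ in the letters $1,\dots,d$, we put $|w|=k$ and
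\[
I_w(t,r)=\int_{t<s_1<\dots<s_k<r}dB^{i_1}_{s_1}\cdots dB^{i_k}_{s_k},\qquad I_\varnothing=1 .
\]
For operators $D_1,\dots,D_d$ we write $D_w=D_{i_1}\cdots D_{i_k}$. Vector fields act on functions as derivations. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_d$, and $P=\sigma^\dagger\sigma$ is the orthogonal projection onto $(\ker\sigma)^\perp$.

\section{The Bias of Increment Losses}\label{sec:main}

This section states the classification and the lower bounds. The structural results behind them are in Section~\ref{sec:lie}, and all proofs are in the appendices.

\begin{assumption}[Well-posedness]\label{ass:1}
The coefficients $b$ and $\sigma$ are Borel and have linear growth. Equation~\eqref{eq:sde} is unique in law and has a strong solution $X$, which is a Markov process.
\end{assumption}

For a deterministic initial point, this follows from Assumptions 1 and 3 of \cite{AB}. We impose it throughout the section.

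A \emph{likelihood} at horizon $T$ is a variable $F=f(X_T)$ with $f\ge0$ bounded and Borel, and $\E F=1$. Let $d\Q=F\,d\mathbb P$, and let $\xi$ be the integrand of $F$. The minimum-entropy control and the minimizer of the increment loss are
\begin{equation}\label{eq:controls}
u_t=\frac{\xi_t}{\E_tF},\qquad
u^\varepsilon_t=\E^{\Q}\left[\left.\frac{B_{t+\ell}-B_t}{\ell}\,\right|X_t\right].
\end{equation}
We write $\bar u$ for the minimizer with the terminal increment, $\ell=T-t$. A \emph{binary condition} is a likelihood with $f=\mathbf 1_A/\mathbb P(X_T\in A)$. Then $\Q=\mathbb P(\,\cdot\mid Y=1)$ for $Y=\mathbf 1_A(X_T)$, and the density assumption of \cite{AB} holds automatically.

\begin{definition}[Killing frame]
A \emph{Killing frame} consists of a connected complete Riemannian manifold $M$, a point $o\in M$, and Killing vector fields $V_1,\dots,V_d$ such that
\begin{equation}\label{eq:parseval}
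\sum_{i=1}^d\langle V_i(x),v\rangle^2=|v|^2\qquad\text{for all }x\in M,\ v\in T_xM .
\end{equation}
Its \emph{Brownian motion} is the solution of $dW_t=\sum_iV_i(W_t)\circ dB^i_t$ with $W_0=o$.
\end{definition}

Recall that a vector field is Killing if its flow consists of isometries. By \eqref{eq:parseval}, $\dim M\le d$. The additive case corresponds to $M=\R^d$ and $W=B$.

\begin{theorem}[Rigidity]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every horizon $T$, every condition $Y=G(X_T)$ and all $0\le t<t+\varepsilon\le T$,
\[
\E\left[\left.\frac{B_{t+\varepsilon}-B_t}{\varepsilon}\,\right|X_t,Y\right]
=\E\left[\left.\frac{B_T-B_t}{T-t}\,\right|X_t,Y\right].
\]
\item[(b)] For every horizon and every binary condition, $\bar u=u$ holds $dt\otimes d\Q$-a.e.
\item[(c)] For every horizon $T$, every binary condition and every $r<T$,
\[
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\,\E^{\Q}\int_0^r|u^\varepsilon_t-u_t|\,dt=0 .
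\]
\item[(d)] There are a Killing frame and Borel maps $\Psi_t:M\to\R^n$ such that $X_t=\Psi_t(W_t)$ almost surely for each $t\le T_0$.
\end{enumerate}
\end{theorem}

We call $X$ \emph{exact} if these conditions hold. The same Brownian motion $B$ drives $X$ and $W$ in (d), so exactness is a property of the equation and not only of the law of $X$. The negation of (c) is the following bound.

\begin{corollary}[Lower bound]\label{cor:lower}
If $X$ is not exact, there are a horizon $T$, a binary condition, $r<T$ and $c>0$ such that, for all sufficiently small $\varepsilon$,
\[
\E^{\Q}\int_0^r|u^\varepsilon_t-u_t|\,dt\ge c\,\varepsilon .
\]
\end{corollary}

\begin{remark}
By the Cauchy--Schwarz inequality, the $L^2$ error in \cite[Proposition 1]{AB} is also at least of order $\varepsilon$. The target $\varepsilon^{-1}\int_t^{t+\varepsilon}P\,dB$ used there has the same minimizer, as the proof of Lemma~\ref{lem:markov} shows. The order in Corollary~\ref{cor:lower} is attained by uniformly elliptic equations with $C_b^\infty$ coefficients, by the expansion \eqref{eq:expansion}.
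\end{remark}

We next identify the manifolds that occur. A Riemannian manifold $M$ is \emph{normal homogeneous} if a connected Lie group with a bi-invariant metric acts transitively on it by isometries, and the orbit map onto $M$ is a Riemannian submersion. Examples are Euclidean spaces and, with their normal metrics, compact Lie groups, spheres, Stiefel manifolds and Grassmannians.

\begin{proposition}\label{prop:normal}
A connected complete Riemannian manifold carries a Killing frame, for some $d$, if and only if it is normal homogeneous.
\end{proposition}

The list is much shorter when there are few noises or no redundant ones.

\begin{corollary}\label{cor:few}
Let $X$ be exact. If $d\le2$, then $X_t$ is a function of $B_t$ for every $t$. If $\sigma$ has rank $d$ everywhere, then the universal cover of $M$ is a product of a Euclidean space, compact simple Lie groups and round seven-spheres.
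\end{corollary}

Only $\sigma u^\varepsilon$ enters the controlled equation, so an error in $\ker\sigma$ does not affect the generated paths. For smooth coefficients, discarding this error does not enlarge the exact class. Call a likelihood \emph{smooth} if $f\in C_b^\infty$ and $\inf f>0$.

\begin{theorem}[Projected bias]\label{thm:proj}
Suppose that $\sigma$ is bounded, and that $b$ and $\sigma$ are smooth with bounded derivatives of every positive order. Let $\Phi_t$ be the flow of the Stratonovich drift. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The fields $V_i=\sigma_i(0,\cdot)$ form a Killing frame on an immersed submanifold $M\subset\R^n$ with $o=x_0$, and $X_t=\Phi_t(W_t)$. In particular, $X$ is exact and $\dim M=\operatorname{rank}\sigma(0,x_0)$.
\item[(ii)] There are a horizon $T$, a smooth likelihood, $r<T$ and $c>0$ such that, for all sufficiently small $\varepsilon$,
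\[
\E^{\Q}\int_0^r\bigl|\sigma(t,X_t)(u^\varepsilon_t-u_t)\bigr|\,dt\ge c\,\varepsilon^2 .
\]
In particular, $X$ is not exact.
\end{enumerate}
\end{theorem}

The metric in (i) is the one determined by \eqref{eq:parseval}. It need not be induced by $\R^n$.

\section{Applications}

\subsection{Two Equations for Brownian Motion on the Sphere}

Let $n=d=3$ and $|x_0|=1$. Each of the equations
\[
dX_t=X_t\times\circ\,dB_t,\qquad\qquad dX_t=(I-X_tX_t^\top)\circ dB_t
\]
defines Brownian motion on $S^2$, with a diffusion coefficient of rank two along the path. A cutoff away from the sphere makes the coefficients bounded.

The fields $x\times e_i$ of the first equation form a Killing frame. Hence the loss
\[
\E\int_0^r\left|v(t,X_t,Y)-\frac{B_T-B_t}{T-t}\right|^2dt
\]
has no bias, and it requires no evaluation of the heat kernel. The fields do not commute, so the second chaos coefficients in \eqref{eq:chaos} are not symmetric for some functions of $X_T$. Thus $X_T$ is not a function of $B_T$, and the bound $d\le2$ in Corollary~\ref{cor:few} is sharp.

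The fields $\sigma_i=\nabla x_i$ of the second equation are conformal, with $\nabla\sigma_i=-x_i\,\mathrm{Id}$. In dimension two this gives $[\frac12\Delta,\sigma_i]=-x_i\Delta$. For a smooth likelihood with $\E_tF=h(t,X_t)$, the expansion \eqref{eq:expansion} becomes
\[
u^\varepsilon_t-u_t=-\frac\varepsilon2\,\frac{\Delta h}{h}(t,X_t)\,X_t+O(\varepsilon^2).
\]
This equation is therefore not exact, although its solution has the same law as the first. The leading term lies in $\ker\sigma$, so the projected bias is $O(\varepsilon^2)$ for every smooth likelihood. Hence the exponent in Theorem~\ref{thm:proj} cannot be lowered.

\subsection{Hypoelliptic Diffusions}

In the setting of Theorem~\ref{thm:proj}, suppose that $\operatorname{rank}\sigma(0,x_0)<n$ and that $X_T$ has a density for some $T$. Alternative (i) is then impossible, because $\Phi_T(M)$ is Lebesgue null. Both lower bounds therefore apply to every such equation that is degenerate at $x_0$ and satisfies the parabolic H\"ormander condition. This includes underdamped Langevin dynamics with a smooth force whose derivatives are bounded.

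\subsection{Brownian Bridges on a Closed Manifold}

The sphere shows that the bias depends on the driving fields. We now compute it for an arbitrary choice of fields and bound what the best choice can achieve.

Let $M$ be a closed connected Riemannian manifold with normalized volume $\mu$, and let $p_t$ be the heat kernel of $\frac12\Delta$. Let $V_1,\dots,V_d$ be any smooth fields satisfying \eqref{eq:parseval}. The solution of
\[
dX_t=\sum_iV_i(X_t)\circ dB^i_t+\frac12\sum_i\bigl((\operatorname{div}V_i)V_i\bigr)(X_t)\,dt
\]
is Brownian motion on $M$. Here we take $X_0\sim\mu$ independent of $B$, and $Y=X_T$. The bridge control and its approximation are
\[
u^i_t=V_i\log p_{T-t}(\cdot,Y)(X_t),\qquad
u^\varepsilon_t=\E\left[\left.\frac{B_{t+\ell}-B_t}{\ell}\,\right|X_t,Y\right].
\]
Let $S_i$ be the symmetric part of $\nabla V_i$, and $|S_i|$ its Frobenius norm. It vanishes exactly when $V_i$ is Killing.

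\begin{theorem}[Curvature bound]\label{thm:curv}
In this setting,
\[
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\E\int_0^T|u^\varepsilon_t-u_t|^2dt
=\int_M\sum_i|S_i|^2\,d\mu\ \ge\ -\int_M\mathrm{Scal}\,d\mu .
\]
Equality holds if and only if the one-forms dual to $V_1,\dots,V_d$ are harmonic.
\end{theorem}

Up to the terminal time, the $L^2$ bias is therefore either zero or of order $\sqrt\varepsilon$. On an orientable surface of genus $\gamma\ge1$, the lower bound equals $8\pi(\gamma-1)/\mathrm{Area}(M)$. It is attained by the metric $\sum_i\omega_i^2$ and the fields dual to the $\omega_i$, where the $\omega_i$ are the real and imaginary parts of a basis of holomorphic one-forms.

When $d>\dim M$, part of this error may lie in $\ker\sigma$. When $d=\dim M$, Girsanov's theorem identifies half of the squared error with the mean relative entropy of the bridge with respect to the guided process on $[0,T)$. On a closed orientable hyperbolic three-manifold, this entropy is at least $(3-o(1))\varepsilon$ for every orthonormal frame.

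\section{Predictable Representation and Killing Frames}\label{sec:lie}

The necessity part of Theorem~\ref{thm:main} uses only two properties of $X$. We say that $F\in L^2(\mathcal F_T)$ has the \emph{harness property} if, for each $t<T$,
\begin{equation}\label{eq:H}
\E_t\left[F\,\frac{B_{s'}-B_s}{s'-s}\right]\quad\text{is the same for all }t\le s<s'\le T .
\end{equation}
These variables form a closed subspace of $L^2(\mathcal F_T)$.

\begin{assumption}\label{ass:2}
The process $X$ is $(\mathcal F_t)$-adapted, with values in $\R^n$ or in a manifold. For every horizon $T$ and every bounded Borel $f$:
\begin{enumerate}
\item[(M)] $\E_tf(X_T)$ and $\E_t[f(X_T)(B_s-B_t)]$ are functions of $X_t$ whenever $t\le s\le T$;
\item[(H)] $f(X_T)$ has the harness property.
\end{enumerate}
\end{assumption}

We work under Assumption~\ref{ass:2} in this section. Let $\mathcal N_T$ be the space of continuous martingales $N$ on $[0,T)$, bounded on each compact subinterval, such that $N_t$ is a function of $X_t$ for every $t$. By (M), it contains $\E_tf(X_T)$ for bounded $f$. The first result says that predictable representation maps this space into itself and satisfies a form of Killing's equation.

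\begin{theorem}\label{thm:D}
For $N\in\mathcal N_T$ there are unique $D_1N,\dots,D_dN\in\mathcal N_T$ with $dN=\sum_iD_iN\,dB^i$. For $0\le t<r<T$,
\begin{equation}\label{eq:bessel}
\sum_w\frac{(r-t)^{|w|}}{|w|!}\,(D_wN)_t^2\le\|N_r\|_\infty^2 ,
\end{equation}
and the Wiener chaos expansion of $N_r$ is
\begin{equation}\label{eq:chaos}
N_r=\sum_w(D_wN)_0\,I_w(0,r).
\end{equation}
Moreover,
\begin{equation}\label{eq:killing}
\sum_jD_jN\cdot[D_i,D_j]N=0,\qquad i=1,\dots,d .
\end{equation}
\end{theorem}

Identity \eqref{eq:killing} forces the operators $D_i$ to generate a finite-dimensional Lie algebra. Integrating this algebra produces the manifold.

\begin{theorem}\label{thm:M}
There is a Killing frame $(M,o,V_1,\dots,V_d)$ with the following property. For every $T$ there is a linear map $N\mapsto\widehat N$ from $\mathcal N_T$ to $C^\infty(M)$ such that
\[
\widehat N(o)=N_0,\qquad \widehat{D_iN}=V_i\widehat N,\qquad
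\sup_M|\widehat N|\le\|N_r\|_\infty\quad\text{for all }0<r<T .
\]
\end{theorem}

The construction uses only the behavior of martingales near time zero. The last result shows that it nevertheless determines the state at all later times.

\begin{theorem}\label{thm:W}
If $W$ is the Brownian motion of this Killing frame, then $X_T$ is a function of $W_T$ for every horizon $T$.
\end{theorem}

Theorems~\ref{thm:D}--\ref{thm:W} are proved in Appendix~\ref{app:lie}.

\section{Conclusion}

The terminal-increment loss of \cite{AB} extends from additive diffusions to functions of the Brownian motions of Killing frames, and to no other diffusion satisfying Assumption~\ref{ass:1}. Outside this class, the worst-case bias is at least of order $\varepsilon$. For smooth coefficients, its projection is at least of order $\varepsilon^2$.

We do not know whether a vanishing projected bias implies exactness when the coefficients are only Borel. We have also treated only unweighted increments. Deterministic weights remove the bias for further equations, such as the Ornstein--Uhlenbeck equation, and we have not classified those.

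\section{Impact Statement}

This is a theoretical study of an existing training objective. We foresee no consequences beyond those of generative modelling in general.

\appendix

\section{Proofs of the Theorems in Section~\ref{sec:lie}}\label{app:lie}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:markov}
Assumption~\ref{ass:1} implies property (M).
\end{lemma}

\begin{proof}
We use the predictable representation theorem \cite{Us}, \cite[Theorem 4]{AB}: under uniqueness in law, the integrand $\xi$ of a square-integrable functional $F$ of $X$ is predictable for the filtration of $X$ and satisfies $P\xi=\xi$. The variable
\[
\int_t^sP\,dB=\int_t^s\sigma^\dagger\,(dX-b\,dv)
\]
is a functional of $X_{[t,s]}$. It follows that $\E_tF$ is a functional of $X_{[0,t]}$. If $F$ depends only on $X_{[t,T]}$, the Markov property then shows that $\E_tF$ is a function of $X_t$. Apply this to $f(X_T)$ and to $f(X_T)\int_t^sP\,dB$. By It\^o's isometry and $P\xi=\xi$, the second variable has the same conditional expectation given $\mathcal F_t$ as $f(X_T)(B_s-B_t)$.
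\end{proof}

For $F\in L^2(\mathcal F_T)$ with integrand $\xi$, put $\xi^\varepsilon_t=\E_t[F(B_{t+\ell}-B_t)]/\ell$. We write $\bar\xi_t$ for the case $\ell=T-t$.

\begin{lemma}\label{lem:sat}
For every $r<T$, $\xi^\varepsilon\to\xi$ in $L^2([0,r]\times\Omega)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $F$ has the harness property;
\item[(ii)] $\xi$ has a version that is a martingale on $[0,T)$;
\item[(iii)] $\bar\xi=\xi$ almost everywhere;
\item[(iv)] $\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\E\int_0^r|\xi^\varepsilon_t-\xi_t|\,dt=0$ for every $r<T$.
\end{enumerate}
In that case $\bar\xi$ is the martingale version, and $\xi^\varepsilon=\bar\xi$ for all $\varepsilon$.
\end{lemma}

\begin{proof}
It\^o's isometry gives $\E_t[F(B_{s'}-B_s)]=\E_t\int_s^{s'}\xi_v\,dv$ for $t\le s<s'\le T$. The convergence follows, because translations are continuous in $L^2$ and conditional expectation is a contraction. The same identity shows that (ii) implies (i). If (i) holds, then $\E_t\bar\xi_s=\bar\xi_t$ and $\xi^\varepsilon=\bar\xi$. Letting $\varepsilon\downarrow0$ gives (ii), (iii) and (iv).

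It remains to deduce (i) from (iii) or (iv). Fix $t_0<T$ and a bounded $\mathcal F_{t_0}$-measurable variable $\zeta$, and set $g(t)=\E[\zeta\xi_t]$ on $(t_0,T)$. It suffices to show that $g$ is almost everywhere constant. Under (iii), $g(t)=(T-t)^{-1}\int_t^Tg$ almost everywhere. The right side is locally absolutely continuous, and this equation makes its derivative vanish. Under (iv), take $\varphi\in C_c^\infty(t_0,T)$. As $\varepsilon\downarrow0$,
\[
\frac1\varepsilon\int\varphi(t)\,\E[\zeta(\xi^\varepsilon_t-\xi_t)]\,dt
=\int g(s)\,\frac1{\varepsilon^2}\int_0^\varepsilon\bigl(\varphi(s-v)-\varphi(s)\bigr)dv\,ds
\longrightarrow-\frac12\int g\varphi' .
\]
By (iv) the limit is zero. Hence $g$ has zero distributional derivative.
\end{proof}

\begin{lemma}\label{lem:frame}
The Brownian motion $W$ of a Killing frame does not explode, has generator $\frac12\sum_iV_i^2=\frac12\Delta$, and satisfies Assumption~\ref{ass:2} for all horizons. Its semigroup $K_s$ satisfies $V_iK_s\phi=K_sV_i\phi$ whenever $\phi$ is smooth and $\phi$ and $V_i\phi$ are bounded.
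\end{lemma}

\begin{proof}
By \eqref{eq:parseval}, $\nabla\phi=\sum_i(V_i\phi)V_i$. Killing fields are divergence free, so $\Delta=\sum_iV_i^2$. The fields are complete and span every tangent space. Hence $M$ is homogeneous, and its Brownian motion does not explode. Isometries commute with $K_s$, and differentiating along the flow of $V_i$ gives the commutation formula.

Property (M) is the usual Markov property of a smooth equation. For $\phi\in C_c^\infty(M)$, the integrand of $\phi(W_T)$ has components
\[
V_iK_{T-t}\phi(W_t)=\E_t[V_i\phi(W_T)],
\]
so it is a martingale. Lemma~\ref{lem:sat} and the density of such functions in $L^2$ give (H).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}

Fix $r<T$. The variable $N_r$ is a bounded function of $X_r$. By (H) at horizon $r$ and Lemma~\ref{lem:sat}, its integrand on $[0,r)$ is the martingale $\E_t[N_r(B_r-B_t)]/(r-t)$, which has a continuous version. It is a function of $X_t$ by (M), and its components are bounded by $\|N_r\|_\infty(r-t)^{-1/2}$. By uniqueness of the integrand, these processes agree for different $r$. They define $D_iN\in\mathcal N_T$.

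Iterating the representation $k$ times gives
\[
N_r=\sum_{|w|<k}(D_wN)_t\,I_w(t,r)+R_k ,
\]
where $R_k$ is a sum of $k$-fold iterated It\^o integrals over $[t,r]$ with bounded adapted integrands. The terms are conditionally orthogonal given $\mathcal F_t$, and $\E_tI_w(t,r)^2=(r-t)^{|w|}/|w|!$. This proves \eqref{eq:bessel}. For $t=0$, the remainder is orthogonal to all chaoses of order less than $k$, which proves \eqref{eq:chaos}.

To prove \eqref{eq:killing}, we apply (H) to a square. Fix $i$ and $t$, and let $r=t+\delta$. Let $\chi=-1$ on the first half of $[t,r]$ and $\chi=1$ on the second half. Set
\[
\beta_s=\int_t^s\chi\,dB^i,\qquad \Gamma=\sum_j(D_jN)^2 .
\]
Since $N_r^2$ is a bounded function of $X_r$, (H) gives $\E_t[N_r^2\beta_r]=0$. It\^o's formula for $N^2$ then yields
\begin{equation}\label{eq:square}
0=2\int_t^r\chi(s)\,\E_t[N_s(D_iN)_s]\,ds+\int_t^r\E_t[\Gamma_s\beta_s]\,ds .
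\end{equation}
Put $\alpha=\sum_jD_jN\cdot D_jD_iN$ and $\alpha'=\sum_jD_jN\cdot D_iD_jN$. The product $N\cdot D_iN$ has drift $\alpha$. The process $\Gamma$ has bounded drift near $t$, and $d\langle\Gamma,B^i\rangle=2\alpha'\,ds$. Both $\alpha$ and $\alpha'$ are continuous and bounded near $t$. Therefore, in $L^1$ and uniformly in $s\in[t,r]$,
\[
\E_t[N_s(D_iN)_s]=N_t(D_iN)_t+(s-t)\alpha_t+o(\delta),\qquad
\E_t[\Gamma_s\beta_s]=2\alpha'_t\int_t^s\chi+o(\delta).
\]
In the second estimate, the drift of $\Gamma$ contributes $O(\delta^{3/2})$. We have
\[
\int_t^r\chi=0,\qquad \int_t^r\chi(s)(s-t)\,ds=\frac{\delta^2}4,\qquad \int_t^r\int_t^s\chi(v)\,dv\,ds=-\frac{\delta^2}4 .
\]
Thus \eqref{eq:square} reads $0=\frac12\delta^2(\alpha_t-\alpha'_t)+o(\delta^2)$. Hence $\alpha=\alpha'$, which is \eqref{eq:killing}. \qed

\subsection{Proof of Theorem~\ref{thm:M}}

Let $\mathcal N$ be the space of germs at time zero of elements of the spaces $\mathcal N_T$. Let $\g$ be the Lie algebra of linear operators on $\mathcal N$ generated by $D_1,\dots,D_d$. Values at time zero are deterministic, and
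\[
\h=\{\theta\in\g:(\theta N)_0=0\text{ for all }N\in\mathcal N\}
\]
is a subalgebra. Let $\pi:\g\to\g/\h$ be the quotient map.

\medskip\noindent\emph{Step 1: $\h$ contains no nonzero ideal of $\g$.}
Let $\mathfrak k\subset\h$ be an ideal. The identity
\[
D_wD_i\theta N=D_w\theta D_iN+D_w[D_i,\theta]N
\]
and induction on $|w|$ show that $(D_w\theta N)_0=0$ for all $w$, all $\theta\in\mathfrak k$ and all $N$. By \eqref{eq:chaos}, $\theta N=0$.

\medskip\noindent\emph{Step 2: an invariant tensor.}
Let $\mathcal J$ be the space of tensors $\sum_l\theta_l\otimes\theta'_l\in\g\otimes\g$ such that, for all $N,N'\in\mathcal N$,
\begin{equation}\label{eq:J}
\sum_l\theta_lN\cdot\theta'_lN'=0\quad\text{near time zero}.
\end{equation}
Take the covariation of \eqref{eq:J} with $B^i$. Then subtract \eqref{eq:J} for the pairs $(D_iN,N')$ and $(N,D_iN')$. This gives
\[
\sum_l\bigl([D_i,\theta_l]N\cdot\theta'_lN'+\theta_lN\cdot[D_i,\theta'_l]N'\bigr)=0,
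\]
so $\mathcal J$ is stable under $\operatorname{ad}(D_i)$. Let $\mathcal C=\sum_jD_j\otimes D_j$. Polarizing \eqref{eq:killing} gives $\operatorname{ad}(D_i)\mathcal C\in\mathcal J$. Since the $D_i$ generate $\g$,
\begin{equation}\label{eq:inv}
\operatorname{ad}(\theta)(\mathcal J+\R\,\mathcal C)\subset\mathcal J\qquad\text{for all }\theta\in\g .
\end{equation}
Evaluation at time zero embeds $\g/\h$ in the algebraic dual of $\mathcal N$. Hence $(\pi\otimes\pi)\mathcal J=0$.

\medskip\noindent\emph{Step 3: $\g$ is finite dimensional.}
An orthogonal change of the generators preserves $\mathcal C$. For this step we may therefore assume that $\pi D_1,\dots,\pi D_m$ are linearly independent and that $D_j\in\h$ for $j>m$. By Step 2, every $\theta\in\g$ satisfies
\[
\sum_{j\le m}\bigl(\pi[\theta,D_j]\otimes\pi D_j+\pi D_j\otimes\pi[\theta,D_j]\bigr)=0 .
\]
Apply to the first factor any linear functional that vanishes on $\pi D_1,\dots,\pi D_m$. It follows that each $\pi[\theta,D_j]$ with $j\le m$ lies in the span of these vectors. Substituting back, we obtain
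\begin{equation}\label{eq:skew}
\pi[\theta,D_j]=\sum_{l\le m}c_{jl}(\theta)\,\pi D_l,\qquad c_{jl}(\theta)=-c_{lj}(\theta),\qquad j\le m .
\end{equation}
Thus $\h+\operatorname{span}(D_1,\dots,D_m)$ is a subalgebra. It contains all the generators, so it equals $\g$. In particular, $\pi D_1,\dots,\pi D_m$ is a basis of $\g/\h$, and $(\pi\otimes\pi)\mathcal C$ is positive definite.

Let $\h_1=\{\theta\in\h:[\theta,\g]\subset\h\}$ be the kernel of the representation of $\h$ on $\g/\h$. For $\theta\in\h_1$ and $i,j,l\le m$, set $t_{ijl}=c_{jl}([\theta,D_i])$. This array is skew in $j,l$ by \eqref{eq:skew}. It is symmetric in $i,j$, because
\[
[[\theta,D_i],D_j]-[[\theta,D_j],D_i]=[\theta,[D_i,D_j]]\in\h .
\]
An array with these two symmetries is zero. Hence $[\theta,D_i]\in\h_1$ for $i\le m$. We also have $[\h,\h_1]\subset\h_1$, so $\h_1$ is an ideal of $\g$. By Step 1 it is zero. Therefore $\h$ embeds in $\mathfrak{so}(m)$, and $\dim\g\le m(m+1)/2$.

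\medskip\noindent\emph{Step 4: the manifold.}
We use the surjectivity of the Taylor map \cite{DGS} in the following form. Consider a connected, simply connected complex Lie group whose Lie algebra is generated by $D_1,\dots,D_d$. Let $\lambda$ be a linear functional on its universal enveloping algebra such that
\[
\sum_w\frac{r^{|w|}}{|w|!}\,|\lambda(D_w)|^2<\infty\qquad\text{for some }r>0 .
\]
Then there is a holomorphic function on the group whose left-invariant derivatives at the identity are given by $\lambda$.

Apply this to the complexification of $\g$, with $\lambda(\theta_1\cdots\theta_k)=(\theta_1\cdots\theta_kN)_0$. The growth condition is \eqref{eq:bessel}. Pull the resulting function back to the connected, simply connected real group $\mathsf G$ with Lie algebra $\g$. We obtain a real-analytic function $\widehat N$ with
\[
\tilde\theta_1\cdots\tilde\theta_k\widehat N(e)=(\theta_1\cdots\theta_kN)_0 ,
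\]
where $\tilde\theta$ is the left-invariant field of $\theta$. These derivatives determine $\widehat N$. Hence $\widehat N$ is real valued and linear in $N$, and $\widehat{\theta N}=\tilde\theta\widehat N$.

Let $\mathsf H$ be the closed subgroup of all $h\in\mathsf G$ such that $\widehat N(hg)=\widehat N(g)$ for every $g$ and $N$. An element $\theta$ belongs to its Lie algebra exactly when the right-invariant field $\theta^R$ annihilates every $\widehat N$. Left- and right-invariant fields commute, so
\[
\tilde\theta_1\cdots\tilde\theta_k\,\theta^R\widehat N(e)=(\theta\,\theta_1\cdots\theta_kN)_0 .
\]
By analyticity, the Lie algebra of $\mathsf H$ is $\h$.

Let $M=\mathsf H\backslash\mathsf G$, $o=\mathsf He$ and $V_i(x)=\frac d{ds}\big|_{s=0}\,xe^{sD_i}$. The functions $\widehat N$ descend to $M$ and have the first two asserted properties. Put $a=\sum_iV_i\otimes V_i$, and identify $T_oM$ with $\g/\h$. If $R_g$ denotes the right action of $g$, then
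\[
a(og)=(R_g)_*\,(\pi\otimes\pi)\operatorname{Ad}(g)\,\mathcal C .
\]
By \eqref{eq:inv} and the connectedness of $\mathsf G$, we have $\operatorname{Ad}(g)\mathcal C-\mathcal C\in\mathcal J$. Hence $a(og)=(R_g)_*a(o)$ for all $g$. Since $a(o)$ is positive definite, $a$ is the inverse of a $\mathsf G$-invariant Riemannian metric. This metric is complete by homogeneity, and $(M,o,V_1,\dots,V_d)$ is a Killing frame.

\medskip\noindent\emph{Step 5: the uniform bound.}
Since the $D_i$ generate $\g$, every $g\in\mathsf G$ is a finite product $e^{s_1D_{i_1}}\cdots e^{s_pD_{i_p}}$. Let $\gamma:[0,r]\to\R^d$ be a piecewise linear path with successive increments $s_1e_{i_1},\dots,s_pe_{i_p}$, and put
\[
\mathcal E=\exp\left(\int_0^r\langle\dot\gamma,dB\rangle-\frac12\int_0^r|\dot\gamma|^2dt\right).
\]
Then $\E[I_w(0,r)\,\mathcal E]$ is the iterated integral of $\gamma$ along $w$. By \eqref{eq:chaos},
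\[
\E[N_r\,\mathcal E]=\sum_{k_1,\dots,k_p\ge0}\frac{s_1^{k_1}\cdots s_p^{k_p}}{k_1!\cdots k_p!}\,
\bigl(D_{i_1}^{k_1}\cdots D_{i_p}^{k_p}N\bigr)_0 .
\]
By \eqref{eq:bessel}, the series converges absolutely for all $s\in\R^p$. It is the Taylor series at zero of the real-analytic function $s\mapsto\widehat N(e^{s_1D_{i_1}}\cdots e^{s_pD_{i_p}})$, so the two agree everywhere. Since $\mathcal E\ge0$ and $\E\,\mathcal E=1$, we obtain $|\widehat N(g)|\le\|N_r\|_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:W}}

We first record two facts about $W$. By Lemma~\ref{lem:frame}, Theorem~\ref{thm:D} applies with $W$ in place of $X$. Let $\psi$ be bounded and Borel, and consider the martingale $K_{s-t}\psi(W_t)$ on $[0,s)$. By It\^o's formula, its derivative $D_w$ is $V_wK_{s-t}\psi(W_t)$. Hence \eqref{eq:chaos} gives
\begin{equation}\label{eq:chaosW}
K_{s-T}\psi(W_T)=\sum_wV_wK_s\psi(o)\,I_w(0,T),\qquad s>T .
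\end{equation}
The operator $\Delta^k$ is a sum of $d^k$ distinct words of length $2k$ in the $V_i$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality,
\[
|\partial_s^kK_s\psi(o)|=2^{-k}|\Delta^kK_s\psi(o)|
\le2^{-k}d^{k/2}\,\frac{\sqrt{(2k)!}}{s^k}\,\|\psi\|_\infty
\le k!\,\Bigl(\frac{\sqrt d}{s}\Bigr)^k\|\psi\|_\infty .
\]
Thus $s\mapsto K_s\psi(o)$ is real analytic on $(0,\infty)$.

Now let $F=f(X_T)$ with $|f|\le1$, and put $N_t=\E_tF$ and $\phi=\widehat N$. Letting $r\uparrow T$ shows that \eqref{eq:bessel} and \eqref{eq:chaos} also hold with $r=T$ and $N_T=F$. Let $\zeta\in L^2(\mathcal F_T)$ satisfy $\E[\zeta\mid W_T]=0$. It suffices to prove that $\E[\zeta F]=0$.

Set $\zeta_w=\E[\zeta I_w(0,T)]$. Bessel's inequality gives $\sum_w|w|!\,T^{-|w|}\zeta_w^2<\infty$. For a finite set $\Lambda$ of words and $0<t<T$, Theorem~\ref{thm:M} and \eqref{eq:bessel} give
\[
\sup_M\Bigl|\sum_{w\in\Lambda}\zeta_wV_w\phi\Bigr|
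\le\Bigl\|\sum_{w\in\Lambda}\zeta_w(D_wN)_t\Bigr\|_\infty
\le\Bigl(\sum_{w\in\Lambda}\frac{|w|!}{(T-t)^{|w|}}\,\zeta_w^2\Bigr)^{1/2}.
\]
Let $t\downarrow0$. It follows that $\psi=\sum_w\zeta_wV_w\phi$ converges uniformly to a bounded continuous function. By \eqref{eq:chaos}, $\psi(o)=\E[\zeta F]$.

Every $V_w\phi$ is bounded, by Theorem~\ref{thm:M}. For $s>T$, Lemma~\ref{lem:frame} and \eqref{eq:chaosW} therefore give
\[
K_s\psi(o)=\sum_w\zeta_w\,V_wK_s\phi(o)=\E\bigl[\zeta\,K_{s-T}\phi(W_T)\bigr]=0 .
\]
By analyticity, $K_s\psi(o)=0$ for all $s>0$. Letting $s\downarrow0$ gives $\E[\zeta F]=\psi(o)=0$. Hence every bounded function of $X_T$ is a function of $W_T$, and so is $X_T$ itself. \qed

\section{Proofs of the Results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $F$ be a likelihood and $Z_t=\E_tF$. By Lemma~\ref{lem:markov} and Bayes' formula, $u^\varepsilon_t=\xi^\varepsilon_t/Z_t$ holds $\Q$-almost surely. On $\{Z_t=0\}$ we have $F=0$ and thus $\xi^\varepsilon_t=0$. Letting $\varepsilon\downarrow0$ shows that $\xi=0$ almost everywhere on $\{Z=0\}$. Hence, for almost every $t$,
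\begin{equation}\label{eq:bayes}
\E^{\Q}|u^\varepsilon_t-u_t|=\E|\xi^\varepsilon_t-\xi_t| .
\end{equation}

Suppose that (a) holds. Then $u^\varepsilon=\bar u$ for every binary condition. Since $u^\varepsilon\to u$ by \eqref{eq:bayes} and Lemma~\ref{lem:sat}, both (b) and (c) follow.

Suppose that (b) or (c) holds. By \eqref{eq:bayes} and Lemma~\ref{lem:sat}, every indicator $\mathbf 1_A(X_T)$ has the harness property. By linearity and closedness, so does every bounded function of $X_T$. Together with Lemma~\ref{lem:markov}, this gives Assumption~\ref{ass:2}. Theorem~\ref{thm:W} then gives (d).

Suppose that (d) holds, and let $\Theta$ be the difference of the two normalized increments in (a). By Lemma~\ref{lem:frame}, $\E_t[\phi(W_T)\Theta]=0$ for every bounded Borel $\phi$. Hence $\E[\Theta\mid\mathcal F_t,W_T]=0$. Since $X_t$ is $\mathcal F_t$-measurable and $Y$ is a function of $W_T$, (a) follows. \qed

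\subsection{Proof of Proposition~\ref{prop:normal}}

If $M$ is normal homogeneous, an orthonormal basis of the Lie algebra induces Killing fields. The submersion property is exactly \eqref{eq:parseval} at the base point, and bi-invariance transports it to every point.

Conversely, take a Killing frame. Let $\mathfrak b$ be the finite-dimensional space of bounded Killing fields on $M$. It contains the $V_i$, since $|V_i|\le1$. The isometry group acts on $\mathfrak b$ and preserves the supremum norm, so its image in $GL(\mathfrak b)$ has compact closure. Average $\sum_iV_i\otimes V_i\in\mathfrak b\otimes\mathfrak b$ over this compact group. The result is an invariant positive semidefinite tensor that still evaluates to the inverse metric at every point. Its range is an ideal of the Lie algebra of Killing fields, and its inverse is an invariant inner product on that ideal. An orthonormal basis for this inner product satisfies \eqref{eq:parseval}. The corresponding connected group therefore acts transitively, and its orbit map is a Riemannian submersion. \qed

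\subsection{Proof of Corollary~\ref{cor:few}}

If $\dim M=d$, the frame is orthonormal. Since $V_i$ is Killing and $\langle V_j,V_k\rangle$ is constant, the array $\langle[V_i,V_j],V_k\rangle$ is skew in $j,k$, and hence totally skew. For $d=2$ it vanishes. Killing fields also commute when $\dim M\le1$. Thus the $V_i$ commute whenever $d\le2$, and $W_t$ is then a function of $B_t$.

Now suppose that $\sigma$ has rank $d$. Then $B=\int\sigma^\dagger(dX-b\,dt)$ is a functional of $X$, and hence of $W$. Let $\Pi(x)$ be the orthogonal projection onto the kernel of $v\mapsto\sum_iv_iV_i(x)$. The process $B'=\int(I-2\Pi(W))\,dB$ is a Brownian motion, and $W$ solves the same It\^o equation with $B'$ in place of $B$. Thus $(W,B')$ and $(W,B)$ have the same law. It follows that $B'$ is the same functional of $W$ as $B$, so $B'=B$. Therefore $\Pi=0$ and $\dim M=d$.

The flat metric connection that makes the $V_i$ parallel now has totally skew torsion. By the Cartan--Schouten theorem \cite{CS,AF}, a complete simply connected manifold with such a connection is a product of the stated form. \qed

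\subsection{Proof of Theorem~\ref{thm:proj}}

If $X$ is exact, then $u^\varepsilon=u$ for every likelihood, by (H) and Lemma~\ref{lem:sat}. The alternatives are thus exclusive. We assume that the bound in (ii) fails for every choice of $T$, $r$ and $f$, and prove (i).

\medskip\noindent\emph{Step 1: expansion of the bias.}
Let $\sigma_0$ be the Stratonovich drift, and put
\[
\mathcal D=\partial_t+\sigma_0+\frac12\sum_j\sigma_j^2,\qquad
A_i=[\mathcal D,\sigma_i],\qquad A'_i=[\mathcal D,A_i].
\]
The operators $A_i$ and $A'_i$ involve only spatial derivatives, of order at most two and three. For a smooth likelihood, $\E_tF=h(t,X_t)$, where $h$ is smooth on $[0,T]\times\R^n$, has bounded spatial derivatives, and solves $\mathcal Dh=0$. We have $\xi^i_t=\sigma_ih(t,X_t)$, $\mathcal D\sigma_ih=A_ih$ and $\mathcal DA_ih=A'_ih$. Applying It\^o's formula three times and averaging over the window gives
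\begin{equation}\label{eq:expansion}
\xi^{\varepsilon,i}_t-\xi^i_t=\frac\varepsilon2A_ih(t,X_t)+\frac{\varepsilon^2}6A'_ih(t,X_t)+O(\varepsilon^3)
\end{equation}
in $L^1$, uniformly for $t\le r$.

Since (ii) fails, both displayed terms are annihilated by $\sigma(t,X_t)$ for all $t<T$. Let $t\uparrow T$, and then vary the horizon and the likelihood. For $0<t\le T_0$, every $x$ in the support of $X_t$ and every smooth $f$, we obtain
\begin{equation}\label{eq:star}
\sum_i\sigma_i(t,x)\,A_if(t,x)=0,\qquad \sum_i\sigma_i(t,x)\,A'_if(t,x)=0 .
\end{equation}

These identities are invariant under time-dependent changes of coordinates. Replacing $X_t$ by $\Phi_t^{-1}(X_t)$, we may assume that $\sigma_0=0$. Let $\Sigma_t$ be the closure of the set of points reachable from $x_0$ at time $t$ by $\dot x=\sum_iv_i(s)\sigma_i(s,x)$ with piecewise constant controls. By the support theorem \cite{SV}, $\Sigma_t$ lies in the support of $X_t$. Zero controls show that $\Sigma_t$ contains $x_0$ and increases with $t$. Large controls on a short final interval show that, for $t>0$, it is invariant under the flows of the fields $\sigma_i(t,\cdot)$.

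\medskip\noindent\emph{Step 2: the fields are Killing at each time.}
Fix $t>0$. Let $q_i(x,p)=\langle p,\sigma_i(t,x)\rangle$ and $\mathcal H=\frac12\sum_iq_i^2$. In terms of the Poisson bracket, the third-order symbol of $A'_i$ is $\{\mathcal H,\{\mathcal H,q_i\}\}$. Applying $\{\mathcal H,\cdot\}$ twice to $\sum_iq_i^2=2\mathcal H$ gives
\[
\sum_iq_i\{\mathcal H,\{\mathcal H,q_i\}\}=-\sum_i\{\mathcal H,q_i\}^2 .
\]
For $x\in\Sigma_t$, the left side vanishes by the second identity in \eqref{eq:star}. Hence $\{\mathcal H,q_i\}=0$ there. Equivalently, the Lie derivative of $a=\sum_j\sigma_j\otimes\sigma_j$ along each $\sigma_i$ vanishes on $\Sigma_t$.

Let $O\subset\Sigma_t$ be an orbit of the fields $\sigma_i(t,\cdot)$. By the orbit theorem \cite{Su}, $O$ is a connected immersed submanifold, and its tangent spaces are spanned by the images of these fields under compositions of their flows. The flows preserve $a$ along $O$, so $TO$ is the range of $a$. Thus $a$ is the inverse of a homogeneous metric on $O$, for which the $\sigma_i(t,\cdot)$ form a Killing frame. On $O$, the operator $\sum_j\sigma_j^2$ is the Laplacian and commutes with each $\sigma_i$. Therefore $A_i=\partial_t\sigma_i$ on $\Sigma_t$, and the first identity in \eqref{eq:star} becomes
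\begin{equation}\label{eq:dt}
\sum_i\sigma_i\otimes\partial_t\sigma_i=0\qquad\text{on }\Sigma_t .
\end{equation}

\medskip\noindent\emph{Step 3: the fields do not depend on time.}
Fix $0<t<T_0$, and let $O_t$ be the orbit through $x_0$ at time $t$. For $s\ge t$ we have $O_t\subset\Sigma_s$, so \eqref{eq:dt} gives $\partial_sa=0$ on $O_t$. The fields $\sigma_i(s,\cdot)$ are therefore tangent to $O_t$ and form a Killing frame for one fixed metric. Their time derivatives are Killing fields as well, so they commute with its Laplacian. Hence $A'_i=\partial_s^2\sigma_i$ on $[t,T_0]\times O_t$. Differentiating \eqref{eq:dt} and using the second identity in \eqref{eq:star}, we obtain
\[
\sum_i\partial_s\sigma_i\otimes\partial_s\sigma_i=0\qquad\text{on }[t,T_0]\times O_t .
\]
Thus $\partial_s\sigma_i=0$ there. It follows that $M=O_t$ does not depend on $t$ and, by continuity, that $\sigma_i(s,\cdot)=\sigma_i(0,\cdot)$ on $M$ for all $s$. Pathwise uniqueness gives $X=W$. Undoing the change of coordinates proves (i). \qed

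\section{Proof of Theorem~\ref{thm:curv}}

Write $L=\frac12\Delta$, $K_s=e^{sL}$ and $\tau=T-t$, and let $\rho$ be the Riemannian distance. For a smooth differential operator $A$, put
\[
R_t(A)=\frac{Ap_\tau(\cdot,Y)(X_t)}{p_\tau(X_t,Y)},
\]
so that $u^i_t=R_t(V_i)$. On a closed manifold, for $\tau\le T$,
\[
|\nabla_x^k\log p_\tau(x,y)|\le C_k\bigl(\rho(x,y)/\tau+\tau^{-1/2}\bigr)^k ;
\]
see \cite{Hs}. All moments of $\rho(X_t,Y)/\sqrt\tau$ are bounded. Hence, if $A$ has order at most $k$,
\begin{equation}\label{eq:R}
\|R_t(A)\|_{L^q}\le C\,\tau^{-k/2}\qquad\text{for each }q<\infty .
\end{equation}

For smooth $\phi$, It\^o's formula gives
\[
\E\bigl[\phi(Y)(B^i_{t+\ell}-B^i_t)\mid X_t\bigr]
=\int_0^\ell K_sV_iK_{\tau-s}\phi(X_t)\,ds
=\int_0^\ell\E\bigl[\phi(Y)\,u^i_{t+s}\mid X_t\bigr]\,ds .
\]
Thus $u^{\varepsilon,i}_t$ is the average over $s\in[0,\ell]$ of $\E[R_{t+s}(V_i)\mid X_t,Y]$. For any $A$,
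\[
\E[R_{t+s}(A)\mid X_t,Y]=\frac{K_sAp_{\tau-s}(\cdot,Y)(X_t)}{p_\tau(X_t,Y)},
\]
and differentiation in $s$ replaces $A$ by $[L,A]$. The operator $[L,[L,V_i]]$ has order at most three. Taylor's formula and \eqref{eq:R} therefore give
\[
\Bigl\|u^{\varepsilon,i}_t-u^i_t-\frac\ell2R_t([L,V_i])\Bigr\|_{L^2}
\le\frac C\ell\int_0^\ell\frac{(\ell-s)^2}{(\tau-s)^{3/2}}\,ds
\le C\,\frac{\ell^2}{\tau^{3/2}},
\]
where we used $(\ell-s)/(\tau-s)\le\ell/\tau$. The square of this remainder has integral $O(\varepsilon^2)$ over $0<\tau\le T$, so it does not affect the limit.

The operator $[L,V_i]$ equals $\langle S_i,\nabla^2\,\cdot\,\rangle$ plus a first-order term. By \eqref{eq:R}, that term contributes $O(\sqrt\tau)$ to $\tau R_t([L,V_i])$ in $L^2$. Let $m=\dim M$. Near the diagonal, $p_\tau$ has the asymptotic expansion
\[
p_\tau(x,y)\sim(2\pi\tau)^{-m/2}e^{-\rho(x,y)^2/2\tau}\sum_{j\ge0}\tau^ja_j(x,y),\qquad a_0(x,x)=1,
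\]
which may be differentiated term by term \cite[Chapter 2]{BGV}. Write $y=\exp_x(\sqrt\tau z)$. Uniformly in $x$ and for bounded $z$, the density of $z$ converges to the standard Gaussian density, and $\tau\nabla_x^2p_\tau/p_\tau\to z\otimes z-I$. The bound \eqref{eq:R} with $q=4$ gives uniform integrability. For a standard Gaussian $z$ and a symmetric $S$, we have $\E\langle S,z\otimes z-I\rangle^2=2|S|^2$. Since $X_t\sim\mu$, the bounded function
\[
J(\tau)=\tau^2\sum_i\E\,R_t([L,V_i])^2
\]
tends to $2\kappa$ as $\tau\downarrow0$, where $\kappa=\int_M\sum_i|S_i|^2d\mu$. Substituting $\tau=\varepsilon v$ and using dominated convergence,
\[
\frac1\varepsilon\int_0^T\frac{\ell^2}{4\tau^2}\,J(\tau)\,d\tau
=\frac14\int_0^{T/\varepsilon}\min(1,v^{-2})\,J(\varepsilon v)\,dv\longrightarrow\kappa .
\]
This proves the formula for the limit.

Finally, let $U_i$ be the skew part of $\nabla V_i$. Yano's integral formula \cite{Ya} states that
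\[
\int_M|S_i|^2\,d\mu=\int_M\Bigl(-\mathrm{Ric}(V_i,V_i)+|U_i|^2+(\operatorname{div}V_i)^2\Bigr)d\mu .
\]
By \eqref{eq:parseval}, $\sum_i\mathrm{Ric}(V_i,V_i)=\mathrm{Scal}$. Summing over $i$ gives the inequality. Equality holds exactly when every $U_i$ and every $\operatorname{div}V_i$ vanishes, that is, when the dual one-forms are closed and coclosed. \qed

\end{document}
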